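# The Sample Complexity of Learning Convex Sets under the Gaussian Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many examples are needed to learn an arbitrary convex subset of $\mathbb{R}^n$ under the Gaussian distribution. Klivans, O'Donnell and Servedio showed that $n^{O(\sqrt n/\epsilon^2)}$ examples suffice for accuracy $\epsilon$, and that $2^{\Omega(\sqrt n)}$ are needed for constant accuracy. We prove that the answer is
$$2^{\Theta(\sqrt n/\epsilon)}$$
for every $\epsilon$ between $(\log n)/\sqrt n$ and a small constant. The upper bound is information-theoretic and holds for proper agnostic learning. The lower bound holds without noise and with membership queries.

The main tool is a local-to-global theorem. A class of functions of $k$ variables whose two-variable restrictions are close to low-rank kernels has metric entropy $2^{O(k)}$, up to a lower-order factor. Two further results follow:

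- Convex functions of Gaussian width at most 1 have $L^1$ metric entropy at most $2^{O(1/\delta)}\,n^{O(\log(2/\delta))}$ at scale $\delta$.
- Testing convexity from Gaussian samples, to small constant accuracy, has sample complexity $2^{\Theta(\sqrt n)}$.

## 1 Introduction

**1.1 Motivation: How many examples does a convex set require?** Klivans, O'Donnell and Servedio [KOS08] showed that a set of Gaussian surface area $S$ can be learned to constant accuracy by polynomial regression of degree $O(S^2)$. Convex sets have surface area $O(n^{1/4})$ [Bal93], so $n^{O(\sqrt n)}$ examples suffice for all of them. The same paper proved a lower bound of $2^{\Omega(\sqrt n)}$.

These bounds are superpolynomially far apart, and they correspond to different pictures of a convex body. The lower bound comes from bodies with $2^{\Theta(\sqrt n)}$ independently chosen facets. The upper bound allows a convex body to carry as much information as a generic polynomial of degree $\sqrt n$. We show that the first count is the right one, and we find its dependence on the accuracy.

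**1.2 The complexity measures: metric entropy and width.** Let $\gamma$ be the standard Gaussian measure on $\mathbb{R}^n$, $n\ge2$. The distance between two functions is their $L^1(\gamma)$ distance unless we say otherwise, and the distance between sets is $\gamma(K\triangle K')$.

**Definition 1.** *The* metric entropy $H(\mathcal C,\epsilon)$ *is the logarithm of the least size of an $\epsilon$-net of $\mathcal C$ consisting of members of $\mathcal C$.*

**Definition 2.** *The* width *of a Lipschitz convex function $u$ is $\omega(u)=\mathbf E_{x\sim\gamma}[x\cdot\nabla u(x)]$. Let $\mathcal U_n$ be the class of Lipschitz convex functions with $u\ge u(0)=0$ and $\omega(u)\le1$. No bound is placed on the Lipschitz constant.*

For $u(x)=\sup_{v\in T}v\cdot x$, this is the usual Gaussian width $\mathbf E u$ of the set $T$. Adding an affine function does not change $\omega$, so the condition $u\ge u(0)=0$ is only a normalization.

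**1.3 Our main results.** Throughout, $c$ and $C$ are positive absolute constants whose values may change, and $\mathrm{Conv}_n$ is the class of convex subsets of $\mathbb{R}^n$.

**Theorem 3.** *For $0<\epsilon\le1/2$,*
$$\log H(\mathrm{Conv}_n,\epsilon)\le C\left(\frac{\sqrt n}{\epsilon}+\frac{\log(1/\epsilon)}{\epsilon^2}\right).$$
*There is an $\epsilon_0>0$ such that $H(\mathrm{Conv}_n,\epsilon)=2^{\Theta(\sqrt n/\epsilon)}$ for all large $n$ and all $(\log n)/\sqrt n\le\epsilon\le\epsilon_0$.*

**Theorem 4.** *Let $n$ be large and $(\log n)/\sqrt n\le\epsilon\le\epsilon_0$. Convex sets can be learned properly and agnostically to accuracy $\epsilon$, under any unknown Gaussian distribution, from $2^{O(\sqrt n/\epsilon)}$ examples. Under $\gamma$, every learner needs $2^{\Omega(\sqrt n/\epsilon)}$ labels, even if there is no noise, it may make membership queries, and its hypothesis is arbitrary.*

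The table compares the bounds on the logarithm of the sample complexity.

| Model | Bound | Source |
|---|---|---|
| Agnostic | $O(\sqrt n\log n/\epsilon^4)$ | [KOS08] |
| Noise-free | $O(\sqrt n\log n/\epsilon^2)$ | [KOS08] |
| Agnostic | $\sqrt n\log n\cdot\tilde O(1/\epsilon^2)$ | [PSW26] |
| Noise-free, with queries | $\Omega(\sqrt n)$ | [KOS08] |
| All of these | $\Theta(\sqrt n/\epsilon)$ | Theorem 4 |

Our learner searches a net exhaustively, so we do not improve the known running times. Both upper bounds come from a theorem about convex functions in which the dimension plays almost no role.

**Theorem 5.** *For $0<\delta\le1$, we have $\log H(\mathcal U_n,\delta)\le C\big(1/\delta+\log n\cdot\log(2/\delta)\big)$.*

**1.4 Our techniques.** Write a Gaussian vector as $(a_1+\dots+a_k)/\sqrt k$ with independent Gaussian $a_j$ and $k\approx1/\delta$. A function on $\mathbb{R}^n$ then becomes a function of $k$ vector variables. Fixing all but two of them leaves a kernel. For suitably smoothed functions derived from $\mathcal U_n$, we show that this kernel is close to one of low rank. The proof combines Sudakov's inequality with hypercontractivity, in the spirit of Friedgut's junta theorem [Fri98].

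If all these kernels had rank exactly $r$, one could try to rebuild the function from a few rows and columns at a time, as in cross approximation of tensors [OT10]. Ours are only approximately of low rank, and the errors of $k$ successive steps would accumulate.

We therefore follow a quantity that tolerates such errors. Draw a function from a separated family, observe it in Gaussian noise on a random grid of effective side length $M$, and integrate the mutual information over noise levels. As $M$ grows, the growth of this quantity is controlled by how much of what we learn about a grid point comes from points sharing a coordinate with it. By Cauchy–Schwarz, if sharing one coordinate is frequent then so is sharing two. But information from points sharing two coordinates forms a matrix of orthogonal martingales, and such a matrix has little correlation with any low-rank kernel.

**1.5 Relationship with Fourier-Based Learning.** Polynomial regression uses one linear space for every target. At degree $\sqrt n$ that space has dimension $n^{\Theta(\sqrt n)}$, which is the source of the factor $\log n$ in the table. We use Hermite expansions only for the restrictions, where a small degree suffices, and our low-rank approximations depend on both the target and the restriction.

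**1.6 Comparison with Previous Work.** The metric entropy of convex sets in fixed dimension is classical [Dud74, Bro76]. Those bounds have exponent proportional to $n$. In high dimension, Pesenti, Slot and Wiedmer [PSW26] improved the degree needed for agnostic learning from $O(S^2/\epsilon^4)$ to $\tilde O(S^2/\epsilon^2)$.

Another way to build a net is to approximate by polytopes. This was studied by De, Nadimpalli and Servedio [DNS24]. Nadimpalli's sparsification theorem [Nad26] gives approximations of general convex sets with $2^{O_\epsilon(n)}$ facets [GHK26, Appendix A.6]. Our argument counts convex sets without bounding their number of facets.

Our lower bound uses Nazarov's random polytope [Naz03], as does [KOS08], with the facets moved farther out. It has the same form as the bound of Blais et al. [BCOST15] for monotone Boolean functions. For sample-based testing of convexity, Chen et al. [CFSS17] proved bounds of $2^{\Omega(\sqrt n)}$ and $n^{O(\sqrt n/\epsilon^2)}$.

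The link between mutual information and metric entropy follows Haussler and Opper [HO97]. The posterior martingale of Section 2.3 is the one used in stochastic localization [Eld13, EM22].

**1.7 Organization.** Section 2 collects standard tools. Section 3 proves the local-to-global theorem. Section 4 applies it to convex functions, convex sets and learning. Section 5 proves the lower bound, and Appendix A proves a martingale estimate.

## 2 Preliminaries

**2.1 Gaussian analysis.** Let $T_\theta F(x)=\mathbf E_zF(\theta x+\sqrt{1-\theta^2}\,z)$, and let $F^{\le d}$ be the part of the Hermite expansion of $F$ of degree at most $d$. We use the following standard facts [Jan97, LT91].

*Hypercontractivity.* For $0\le\theta\le1/2$, $\|T_\theta F\|_4\le\|F\|_2$ and $\|T_\theta F\|_2\le\|F\|_{4/3}$. For $q\ge2$, a polynomial $P$ of degree $d$ has $\|P\|_q\le(q-1)^{d/2}\|P\|_2$. By duality, $\|\mathbf 1_A^{\le d}\|_2\le q^{d/2}\gamma(A)^{1-1/q}$.

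*Sudakov's inequality.* A set of Gaussian width $W$ has a Euclidean $\eta$-net of size at most $\exp(CW^2/\eta^2)$. If the set contains $0$, its elements have length at most $\sqrt{2\pi}\,W$.

*Poincaré and Pisier inequalities.* We have $\mathrm{Var}\,F\le\mathbf E|\nabla F|^2$. For $\rho$-correlated Gaussians $x,x'$, we have $\mathbf E|F(x)-F(x')|\le\arccos(\rho)\,\mathbf E|\nabla F|$.

*Concentration.* If $u$ is $\Lambda$-Lipschitz and $\gamma(u\le t)\ge\epsilon$, then $\mathbf Eu\le t+\Lambda\sqrt{2\log(1/\epsilon)}$.

We write $\bar\Phi$ for the one-dimensional Gaussian tail. Its hazard rate $-\bar\Phi'(t)/\bar\Phi(t)$ is at most $\max(t,0)+1$.

**2.2 Learning Models.** An agnostic learner receives independent labeled examples with Gaussian marginal and arbitrary binary labels. With probability $9/10$, its hypothesis must have error at most $\mathsf{opt}+\epsilon$, where $\mathsf{opt}$ is the infimum of the errors of convex sets. The learner is *proper* if its hypothesis is convex. In the noise-free model the labels are given by a convex set.

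**2.3 Observations in Gaussian noise.** Let $\mathcal F$ be a finite family of functions and let $\mathbf f$ be uniform in $\mathcal F$. For a measure $\nu$ with $\mathcal F\subset L^2(\nu)$, let $I(\nu)$ be the mutual information between $\mathbf f$ and $\mathbf f+G$, where $G$ is a standard Gaussian vector in the span of $\mathcal F$ in $L^2(\nu)$. Explicitly,
$$I(\nu)=-\mathbf E\log\frac1{|\mathcal F|}\sum_{f\in\mathcal F}\exp\Big(\langle G,f-\mathbf f\rangle-\tfrac12\|f-\mathbf f\|^2\Big).$$
By Gaussian integration by parts, $I$ is a function of the Gram matrix of $\mathcal F$ with bounded derivatives of each order. If $\mathrm{Cov}(a,b)$ denotes the posterior covariance of $\mathbf f(a)$ and $\mathbf f(b)$, then [GSV05, PP09]
$$\frac{d^2}{ds^2}I(\nu+s\nu')=-\frac12\iint\mathbf E\,\mathrm{Cov}(a,b)^2\,d\nu'(a)\,d\nu'(b).\tag{1}$$

We also use the lower bound of [HO97], with $\mathbf f'$ an independent copy of $\mathbf f$:
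$$I(\nu)\ge-\log\mathbf E\exp\big(-\|\mathbf f-\mathbf f'\|_{L^2(\nu)}^2/8\big).\tag{2}$$
To check it, use the square root of the likelihood in the variational lower bound for mutual information, and apply Jensen's inequality.

Now let $\nu=\sum_ap_a\delta_a$ be discrete, and put $v(a)=\mathbf E\,\mathbf f(a)^2$. The capacity of the scalar Gaussian channel gives
$$I(\nu)\le\tfrac12\sum_a\log(1+p_av(a)).\tag{3}$$
The experiments $t\nu$, $t\ge0$, can be coupled by observing $t\sqrt{p_a}\,\mathbf f(a)$ plus an independent Brownian motion at every atom $a$. Let $\mu_t$ and $\mathrm{Cov}_t$ be the posterior mean and covariance at time $t$. The filtering equation states that
$$d\mu_t(a)=\sum_b\sqrt{p_b}\,\mathrm{Cov}_t(a,b)\,dW_t^b,\tag{4}$$
where the $W^b$ are independent Brownian motions in the filtration of the observations (see [EM22]).

## 3 Bounding Metric Entropy in Terms of Local Rank

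Let $(\Omega,\pi)$ be a standard probability space and let $k\ge2$. For $f:\Omega^k\to\mathbb{R}$, $J\subset[k]$ and $x\in\Omega^{[k]\setminus J}$, let $f_x$ be the function on $\Omega^J$ obtained by fixing the other coordinates to $x$. A kernel on $\Omega^2$ has rank at most $r$ if it is a sum of $r$ products $g(y)g'(y')$. Distances in this section are $L^2$ distances.

**Definition 6.** *Let $K\ge1$ and $N\ge2$. A family $\mathcal F\subset L^4(\pi^k)$ has* low local rank *with parameters $(K,N)$ if there are orthonormal systems $\mathcal H_d\subset L^2(\pi)$, $d\ge0$, with $\sum_{h\in\mathcal H_d}\|h\|_4^2\le N^d$, such that every $f\in\mathcal F$ satisfies:*

- *(R1) $\mathbf E_x\|f_x\|_4^2\le1$ whenever $|J|=2$;*
- *(R2) $\mathbf E_x\,\mathrm{dist}(f_x,\{\text{rank}\le r\})^2\le K^2/\log^4(2r)$ whenever $|J|=2$ and $r\ge1$;*
- *(R3) $\mathbf E_x\,\mathrm{dist}(f_x,\mathrm{span}\,\mathcal H_d)^2\le4^{-d}$ whenever $|J|=1$ and $d\ge0$.*

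By Jensen's inequality, (R1) also holds for $|J|=1$, and $\|f\|_2\le1$.

**Theorem 7.** *Let $\mathcal F$ be a finite $\alpha$-separated family of low local rank with parameters $(K,N)$. Then*
$$\log\log|\mathcal F|\le\frac C{\alpha^2}\big(Kk+\log N\cdot\log k\big).$$

The point is that $\log N$ is not multiplied by $k$. The rest of this section proves the theorem.

**3.1 An information functional and a random grid.** Let $D=\log|\mathcal F|$. We may assume $D\ge1$, and then $\alpha\le2$. Define
$$\Psi(\nu)=\int_1^DI(t\nu)\,\frac{dt}{t^2}.$$
For $t\le D$, inequality (2) gives $I(t\pi^k)\ge-\log(e^{-D}+e^{-t\alpha^2/8})\ge t\alpha^2/8-\log2$. Hence
$$\Psi(\pi^k)\ge\frac{\alpha^2}8\log D-\log2.\tag{5}$$

For real $M\ge1$, take a Poisson process of points $(y,w)\in\Omega\times(0,1)$ with intensity $M\lambda$, where
$$\lambda(dy,dw)=\pi(dy)\cdot\tfrac12w^{-3/2}\,dw.$$
Give each point the weight $p_y=w/M\le1/M$, and let $\xi=\sum_yp_y\delta_y$. Then $\mathbf E\xi=\pi$. Different points of the process count as different atoms even if their locations coincide.

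Let $\xi_1,\dots,\xi_k$ be independent copies of $\xi$, independent of $\mathbf f$, and let $\nu_M=\xi_1\otimes\dots\otimes\xi_k$. Its atoms $a=(a_1,\dots,a_k)$ have weights $p_a=\prod_jp_{a_j}$. We will repeatedly use $\mathbf E\nu_M=\pi^k$.

Put $\psi(M)=\mathbf E\Psi(\nu_M)$. As $M\to\infty$, the Gram matrix under $\nu_M$ converges in probability to the one under $\pi^k$. Since $\Psi$ is bounded and continuous in that matrix,
$$\psi(M)\to\Psi(\pi^k).\tag{6}$$

**Lemma 8.** $\psi(1)\le k+1$.

*Proof.* We have $\int_1^\infty\log(1+ts)\,dt/t^2=\log(1+s)+s\log(1+1/s)$. For $s=pv$ with $p\le1$, this is at most $pv+pv\log(1/p)+p$. Sum over atoms using (3) and take expectations. Since $\int v\,d\pi^k\le1$ and $\int w\log(1/w)\,d\lambda=2$, the result is at most $\frac12(1+2k+1)$. ∎

**3.2 The cost of refining the grid.** Given the grid, define for atoms $a,b$
$$Q(a,b)=p_ap_b\int_0^D\mathbf E\,\mathrm{Cov}_t(a,b)^2\,dt.$$
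By (4), $Q(a,b)/p_a$ is the part of the variance of $\mathbf f(a)$ explained by observations at $b$. In particular, $\sum_bQ(a,b)\le p_av(a)$. For $J\subset[k]$, set
$$c_J=\mathbf E\sum_{a,b\,:\,a_J=b_J}Q(a,b).$$
Thus $c_\emptyset\le1$.

**Lemma 9.** $M\psi'(M)\le\sum_jc_{\{j\}}$.

*Proof.* We differentiate in the parameter of one factor $\xi_j$, conditionally on the other factors, and then sum over $j$. Write $F(\xi_j)$ for $\Psi(\nu_M)$, and write $F_y',F_y''$ for its derivatives in the direction $\delta_y$.

The Gram matrix has the form $X_M/M$, where $(X_M)$ is a finite-dimensional pure-jump Lévy process. It has finite variance because $\mathcal F\subset L^4$. Its generator and the chain rule give
$$\frac d{dM}\mathbf EF(\xi)=\int\mathbf E\big[F(\xi+\tfrac wM\delta_y)-F(\xi)\big]\,d\lambda-\frac1M\,\mathbf E\sum_yp_yF'_y(\xi).$$

The Mecke formula [LP17] says that the expected sum of a function over the points of a Poisson process equals its integral against the intensity, with the point added to the process. Put $\chi_y(s)=\mathbf EF(\xi+\frac sM\delta_y)$, which is concave by (1). Then the last display equals
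$$\int\big[\chi_y(w)-\chi_y(0)-w\chi_y'(w)\big]\,d\lambda=\int\pi(dy)\int_0^1(s^{-1/2}-1)\,s\,\big(-\chi_y''(s)\big)\,ds.$$
Since $(s^{-1/2}-1)s\le2s^2\cdot\frac12s^{-3/2}$, a second use of the Mecke formula bounds this by
$$\frac2M\,\mathbf E\sum_yp_y^2\big(-F_y''(\xi)\big).$$
Finally, (1) gives $\sum_yp_y^2(-F_y'')\le\frac12\sum_{a_j=b_j}Q(a,b)$. The factor $t^2$ from differentiating $I(t\nu)$ twice cancels the $1/t^2$ in $\Psi$. ∎

**Lemma 10.** $\sum_jc_{\{j\}}\le1+k\max_{|J|=2}\sqrt{c_J}$.

*Proof.* Let $A(a,b)$ be the number of coordinates in which $a$ and $b$ agree. Then $\sum_jc_{\{j\}}=\mathbf E\sum QA$ and $\sum_{j\ne j'}c_{\{j,j'\}}=\mathbf E\sum QA(A-1)$. Apply $A\le1+\sqrt{A(A-1)}$ and Cauchy–Schwarz, using $c_\emptyset\le1$. ∎

**3.3 Bounding the shared information.** Fix $J$. Keep only those terms of (4) that come from atoms agreeing with $a$ on $J$:
$$Z_t(a)=\sum_{b\,:\,b_J=a_J}\int_0^t\sqrt{p_b}\,\mathrm{Cov}_s(a,b)\,dW_s^b,\qquad Z(a)=Z_D(a).$$
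The quadratic variation of $Z_t(a)$ is at most that of $\mu_t(a)$. If $a_J\ne a'_J$, then $Z_t(a)$ and $Z_t(a')$ are driven by disjoint sets of Brownian motions, so their covariation is zero.

By the Itô isometry, $\mathbf E[\mathbf f(a)Z(a)]=\mathbf E[\mu_D(a)Z(a)]=\mathbf EZ(a)^2$ for each grid. Therefore
$$c_J=\mathbf E\sum_ap_aZ(a)^2=\mathbf E\sum_ap_a\mathbf f(a)Z(a).$$
Suppose that $\mathbf g$ is determined by $\mathbf f$ and that $\|\mathbf f-\mathbf g\|_{L^2(\pi^k)}\le\beta$. Put $S=|\mathbf E\sum_ap_a\mathbf g(a)Z(a)|$. Cauchy–Schwarz gives $c_J\le\beta\sqrt{c_J}+S$, and hence
$$c_J\le\beta^2+2S.\tag{7}$$

**Lemma 11.** *If $|J|=1$, then $c_J\le4^{-d}+2(N^d/M)^{1/2}$ for all $d\ge0$.*

*Proof.* Write $a=(x,y)$, where $y$ is the coordinate in $J$. Let $\mathbf g_x$ be the projection of $\mathbf f_x$ onto the span of $\mathcal H_d$. By (R3) we may take $\beta=2^{-d}$. Cauchy–Schwarz over the coefficients of $\mathbf g_x$, followed by orthogonality, gives
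$$S^2\le\mathbf E\sum_xp_x\sum_{h\in\mathcal H_d}\Big(\sum_yp_yh(y)Z(x,y)\Big)^2\le\frac1M\sum_{h\in\mathcal H_d}\int h(y)^2v(x,y)\,d\pi^k.$$
Each integral is at most $\|h\|_4^2$ by (R1). Now apply (7). ∎

For two coordinates we need a matrix estimate. Write $\|\cdot\|_{S_q}$ for the $\ell_q$ norm of the singular values.

**Lemma 12.** *Let $(p_y)$ and $(p_{y'})$ be two sequences of weights, each weight at most $1/M$, with finite total masses $m$ and $m'$. Let $\mu_t(y,y')$ be continuous martingales of conditional expectations of random variables $F(y,y')$. Let $Z_t(y,y')$ be continuous martingales that start at $0$, have zero pairwise covariations, and satisfy $[Z(y,y')]_t\le[\mu(y,y')]_t$. Then the matrix $X=\big(\sqrt{p_yp_{y'}}\,Z_D(y,y')\big)$ satisfies*
$$\mathbf E\|X\|_{S_4}^2\le C\Big(\frac{m+m'}M\Big)^{1/2}\,\mathbf E\Big(\sum_{y,y'}p_yp_{y'}F(y,y')^4\Big)^{1/2}.$$

The proof is in Appendix A.

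**Lemma 13.** *If $|J|=2$, then $c_J\le K^2/\log^4(2r)+C(r/M)^{1/4}$ for all $r\ge1$.*

*Proof.* Write $a=(x,y,y')$. Let $\mathbf g_x$ be the singular value decomposition of $\mathbf f_x$ in $L^2(\pi^2)$, truncated at rank $r$. Then $\|\mathbf g\|_2\le1$, and (R2) allows $\beta=K/\log^2(2r)$.

For each $x$, let $Y_x$ and $X_x$ be the matrices with entries $\sqrt{p_yp_{y'}}\,\mathbf g(x,y,y')$ and $\sqrt{p_yp_{y'}}\,Z(x,y,y')$. Since $Y_x$ has rank at most $r$,
$$|\langle Y_x,X_x\rangle|\le\|Y_x\|_{S_{4/3}}\|X_x\|_{S_4}\le r^{1/4}\|Y_x\|_{S_2}\|X_x\|_{S_4}.$$
We have $\mathbf E\sum_xp_x\|Y_x\|_{S_2}^2\le1$.

Apply Lemma 12 for each grid and each $x$, with $F=\mathbf f_x$. Then average over the two factors in $J$, with $\mathbf f$ and $x$ fixed. By Cauchy–Schwarz and $\mathbf E(m+m')=2$, the average of the bound is at most $CM^{-1/2}\|\mathbf f_x\|_{L^4(\pi^2)}^2$. So (R1) gives $\mathbf E\sum_xp_x\|X_x\|_{S_4}^2\le CM^{-1/2}$. Thus $S\le C(r/M)^{1/4}$, and (7) finishes the proof. ∎

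*Proof of Theorem 7.* Let $\ell=\log M$. Lemmas 9, 10 and 13, with $r=\lceil\sqrt M\rceil$, give
$$\frac{d\psi}{d\ell}\le1+Ck\Big(\frac K{(1+\ell)^2}+e^{-\ell/16}\Big).$$
Lemmas 9 and 11, with $d=\lfloor\ell/(2\log N)\rfloor$, give
$$\frac{d\psi}{d\ell}\le Ck\,e^{-c\ell/\log N}.$$
Integrate the first bound up to $\ell=C\log N\log k$ and the second from there on. With Lemma 8 and (6), this yields $\Psi(\pi^k)\le C(Kk+\log N\log k)$. Comparison with (5) proves the theorem. ∎

## 4 Local Rank Calculations and New Learning Results

**4.1 Basic Facts.** Call a Lipschitz convex function $U$ *normalized* if $U\ge U(0)=0$. Every Lipschitz convex function is a normalized one plus an affine function.

**Fact 14.** *If $U$ is normalized, then $0\le U(z)\le z\cdot\nabla U(z)$ almost everywhere. Moreover, $\|U\|_1\le\omega(U)$ and $\mathbf E|\nabla U|\le2\sqrt{2\pi}\,\omega(U)$.*

*Proof.* The first claim is convexity along the segment from $0$ to $z$, and it implies the second. For $v=\nabla U(z)$ and any $x$, convexity also gives $\max(v\cdot x,0)\le U(x)+z\cdot v$. Average over independent Gaussians $x$ and $z$. ∎

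For $0<\sigma\le1$, define the localization of a function $u$ at $x$ by
$$u_{x,\sigma}(z)=u\big(\sqrt{1-\sigma^2}\,x+\sigma z\big).$$

**Fact 15.** *We have $\mathbf E_x\|u_{x,\sigma}\|_1=\|u\|_1$. If $u$ is Lipschitz and convex, then $\mathbf E_x\,\omega(u_{x,\sigma})=\sigma^2\omega(u)$.*

Indeed, $X=\sqrt{1-\sigma^2}\,x+\sigma z$ is a standard Gaussian vector and $\mathbf E[z\mid X]=\sigma X$.

**4.2 Smoothed convex functions have low rank.** By the *rank* of a function $P$ on $\mathbb{R}^n$ we mean the rank of the kernel $P((y+y')/\sqrt2)$. A polynomial of degree $d$ in $s$ linear forms has rank at most $(s+1)^d$.

**Lemma 16.** *Let $F$ be Lipschitz, and suppose that $\nabla F$ lies almost everywhere in a set $T\ni0$ of Gaussian width at most $W$, where $W\ge1$. For $0<\theta,\eta\le1/2$, the function $T_\theta F$ is within $3\eta$ in $L^2$ of a function of rank at most $\exp(C\log^3(W/\eta))$.*

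*Proof.* Elements of $T$ have length at most $3W$, so $\mathrm{Var}\,F\le9W^2$. Let $d=\lceil\log_2(3W/\eta)\rceil$ and $P=(T_\theta F)^{\le d}$. Then $\|T_\theta F-P\|_2\le\eta$.

By Sudakov's inequality, $\nabla F$ is within $\eta$, almost everywhere, of a function $\sum_iv_i\mathbf 1_{A_i}$. Here $v_i\in T$, and the $A_i$ form a partition with at most $e^q$ parts, where $q=CW^2/\eta^2\ge2$. Since $\nabla P=\theta(T_\theta\nabla F)^{\le d-1}$, the gradient $\nabla P$ is within $\eta$ in $L^2$ of
$$G=\theta\sum_iv_i\,(T_\theta\mathbf 1_{A_i})^{\le d-1}.$$

Regard $G$ as an operator from $L^2(\gamma)$ to $\mathbb{R}^n$. By hypercontractivity and Hölder's inequality, the sum of its singular values is at most
$$3Wq^{d/2}\sum_i\gamma(A_i)^{1-1/q}\le3eWq^{d/2}=:\Lambda.$$
Let $E\subset\mathbb{R}^n$ be spanned by its top $s=\lceil\Lambda^2/\eta^2\rceil$ singular vectors, with $E=\mathbb{R}^n$ if $s\ge n$. The squares of the remaining singular values sum to at most $\Lambda^2/s\le\eta^2$. So the component of $\nabla P$ in $E^\perp$ has $L^2$ norm at most $2\eta$.

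By the Poincaré inequality on $E^\perp$, averaging $P$ over $E^\perp$ changes it by at most $2\eta$. The average is a polynomial of degree at most $d$ in at most $s$ linear forms, and $\log s=O(\log^2(W/\eta))$. ∎

To pass between $L^1$ and $L^2$ we use the Mazur map $\phi(t)=\mathrm{sgn}(t)\sqrt{|t|}$. It satisfies
$$\tfrac12|\phi(s)-\phi(t)|^2\le|s-t|\le|\phi(s)-\phi(t)|\,\big(|\phi(s)|+|\phi(t)|\big).\tag{8}$$

**Lemma 17.** *Let $V=u_1-u_2$ with $u_1,u_2$ Lipschitz and convex, and put $A=\|V\|_1+\omega(u_1)+\omega(u_2)$. Then:*

*(a) $\mathbf E|\nabla V|\le CA$.*

*(b) For $0<\theta\le1/2$ and $r\ge1$, the squared $L^2$ distance from $T_\theta\phi(V)$ to the functions of rank at most $r$ is at most $CA/\log^4(2r)$.*

*Proof.* Both claims are homogeneous, so assume $A=1$. Write $V(z)=b_0+b\cdot z+U_1(z)-U_2(z)$ with $U_1,U_2$ normalized. By Fact 14, $\|b_0+b\cdot z\|_1\le1$, so $|b|\le2$. Part (a) now follows from Fact 14.

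For (b), fix $0<\eta\le1/2$. Let $U_i^*(v)=\sup_z(v\cdot z-U_i(z))$, and define
$$T_i=\{v:U_i^*(v)\le1/\eta\},\qquad\tilde U_i(z)=\max_{v\in T_i}\big(v\cdot z-U_i^*(v)\big).$$
The set $T_i$ is compact and convex and contains $0$. Its width is at most $\mathbf EU_i+1/\eta\le2/\eta$. The gradient of $\tilde U_i$ lies in $T_i$, and $\tilde U_i(z)=U_i(z)$ whenever $z\cdot\nabla U_i(z)\le1/\eta$.

Let $\tilde V=b_0+b\cdot z+\tilde U_1-\tilde U_2$. By Markov's inequality, we have $\tilde V=V$ and $|V|\le1/\eta$ outside a set of measure at most $\eta$.

Let $\tilde\phi$ be the continuous function that equals $\phi$ for $\eta^2\le|t|\le1/\eta$, is linear on $[-\eta^2,\eta^2]$, and is constant on the two remaining rays. Its slope lies in $[0,1/\eta]$. So the gradient of $F=\tilde\phi(\tilde V)$ lies almost everywhere in
$$\{s(b+v_1-v_2):0\le s\le1/\eta,\ v_i\in T_i\},$$
a set of width at most $6/\eta^2$.

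Off the exceptional set we have $|F-\phi(V)|\le\eta$. Also $|F|\le\eta^{-1/2}$ and $\|\phi(V)\|_2\le1$. Hypercontractivity and Hölder's inequality give
$$\|T_\theta(F-\phi(V))\|_2\le\|F-\phi(V)\|_{4/3}\le\eta+\eta^{-1/2}\eta^{3/4}+\eta^{1/4}\le3\eta^{1/4}.$$
By Lemma 16, $T_\theta\phi(V)$ is within $6\eta^{1/4}$ of rank $\exp(C\log^3(1/\eta))$. Its distance from rank $r$ is therefore at most $C\exp(-c\log^{1/3}r)$, where for small $r$ we use the trivial bound $1$. This implies (b). ∎

**4.3 Convex functions.** We refine a net by one factor of two at a time, so each step needs only constant relative accuracy.

**Lemma 18.** *Let $0<\delta\le1$ and $\hat u\in\mathcal U_n$. If $\mathcal S\subset\mathcal U_n$ is a finite $\delta$-separated set within distance $2\delta$ of $\hat u$, then $\log\log|\mathcal S|\le C(1/\delta+\log n\cdot\log(2/\delta))$.*

*Proof.* For $u\in\mathcal S$, put $V=(u-\hat u)/\delta$. These functions have $L^1$ norm at most $2$ and are $1$-separated. By (8), the functions $\phi(V)$ are $1/(2\sqrt2)$-separated in $L^2$.

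Let $A_{x,\sigma}$ be the quantity $A$ of Lemma 17 for $V_{x,\sigma}=u_{x,\sigma}/\delta-\hat u_{x,\sigma}/\delta$. Fact 15 gives
$$\mathbf E_xA_{x,\sigma}\le2+2\sigma^2/\delta.\tag{9}$$

*Smoothing preserves separation.* Lemma 17(a) with $\sigma^2=\delta$ gives $\mathbf E|\nabla V|=\sigma^{-1}\mathbf E|\nabla V_{x,\sigma}|\le C/\sqrt\delta$. Let $\tau=c_0\delta$ and $\rho=\sqrt{1-\tau}$. By (8) and Pisier's inequality,
$$\|\phi(V)-T_\rho\phi(V)\|_2^2\le2\arccos(\rho)\,\mathbf E|\nabla V|\le C\sqrt{c_0}.$$
Fix the constant $c_0\le1/2$ so that the right side is at most $1/100$. Let $k=\lceil8/\tau\rceil$ and $(\Omega,\pi)=(\mathbb{R}^n,\gamma)$, and set
$$f(a_1,\dots,a_k)=\frac1{\sqrt2}\,(T_\rho\phi(V))\Big(\frac{a_1+\dots+a_k}{\sqrt k}\Big).$$
These functions lie in $L^4(\pi^k)$ and are $\frac1{10}$-separated in $L^2(\pi^k)$.

*The family has low local rank.* Fix the coordinates outside $J$, where $|J|\in\{1,2\}$. Let $x$ be the normalized sum of the fixed coordinates and $z$ the normalized sum of the free ones. The restriction of $f$ is then
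$$\frac1{\sqrt2}\,T_\theta\phi(V_{x,\sigma})(z),\qquad\text{where }\ \sigma^2=\tau+\frac{\rho^2|J|}k\le\delta,\quad\theta^2=\frac{\rho^2|J|}{k\sigma^2}\le\frac14.$$
Since $\mathbf E_x\|\phi(V_{x,\sigma})\|_2^2=\|V\|_1\le2$, hypercontractivity gives (R1). Lemma 17(b) and (9) give (R2) with $K=O(1)$.

Take $\mathcal H_d$ to be the Hermite polynomials of degree at most $d$. There are at most $(n+1)^d$ of them, and each has $\|h\|_4^2\le3^d$. Since $\theta\le1/2$, (R3) holds with $N=3(n+1)$. Theorem 7 now applies with $k=O(1/\delta)$. ∎

*Proof of Theorem 5.* By Fact 14, $\{0\}$ is a $1$-net of $\mathcal U_n$. Given a $2\delta$-net, choose a maximal $\delta$-separated subset of each of its balls. The union of these subsets is a $\delta$-net. By Lemma 18,
$$H(\mathcal U_n,\delta)\le H(\mathcal U_n,2\delta)+\exp\big(C(1/\delta+\log n\cdot\log(2/\delta))\big).$$
Sum over dyadic scales. ∎

**4.4 General Convex Sets.** We prove the upper bound of Theorem 3. It is enough to construct an $O(\epsilon)$-net. The centers of a net can be moved into the class at the cost of doubling the radius.

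Sets of measure less than $\epsilon$ are close to the empty set, and finite intersections of halfspaces are dense in $\mathrm{Conv}_n$. So consider
$$K=\bigcap_i\{x:e_i\cdot x\le h_i\},\qquad\gamma(K)\ge\epsilon,$$
with distinct unit vectors $e_i$. Put $L=\sqrt{2\log(1/\epsilon)}\ge1$, so that every $h_i\ge-L$. Write $K=K_{\rm far}\cap K_{\rm near}$, where $K_{\rm far}$ uses the constraints with $h_i>L$ and $K_{\rm near}$ uses the others. We build a net for each kind of set and take pairwise intersections.

*Far constraints.* We have $K_{\rm far}=\{u\le1\}$ for the gauge $u(x)=\max(0,\max_ie_i\cdot x/h_i)$. This function is $(1/L)$-Lipschitz, so concentration gives $\omega(u)=\mathbf Eu\le2$. Thus $u/2\in\mathcal U_n$.

Let $q_n$ be the density of $|x|$. It is at most $1$ [KOS08, Appendix B], and $r^2q_n(r)=nq_{n+2}(r)$. Hence $s\mapsto\Pr[s|x|\le1]$ is $n$-Lipschitz. For two gauges $u,u'$ and a uniformly random unit vector $e$, it follows that
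$$\gamma(\{u\le1\}\triangle\{u'\le1\})\le n\,\mathbf E|u(e)-u'(e)|=\frac n{\mathbf E|x|}\|u-u'\|_1\le2\sqrt n\,\|u-u'\|_1.$$
Theorem 5 with $\delta=\epsilon/\sqrt n$ gives an $O(\epsilon)$-net for these sets whose log-size is at most $\exp(C\sqrt n/\epsilon)$.

*Near constraints.* We have $K_{\rm near}=\{u=0\}$ for $u(x)=\max(0,\max_i(e_i\cdot x-h_i))$. This function is $1$-Lipschitz, so $\mathbf Eu\le L$. Also $x\cdot\nabla u\le u+L$, so $\omega(u)\le2L$. Thus $u$ is a member of $2L\,\mathcal U_n$ plus an affine function $b_0+b\cdot x$ with $0\le b_0\le L$ and $|b|\le1$.

An argument of Nazarov [Naz03] shows that $\gamma(0<u\le s)\le4Ls$ for $s\le1$. Consider the region where $u>0$ and constraint $i$ attains the maximum. It meets each line parallel to $e_i$ in a ray $\{e_i\cdot x\ge t_0\}$. The points of this ray with $u\le s$ lie in its initial segment of length $s$, and there are none unless $t_0\le L+s$. By the hazard rate bound, their conditional probability is at most $s(L+2s+1)\le4Ls$. The regions are disjoint up to null sets, which proves the claim.

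For two such functions we therefore have
$$\gamma(\{u=0\}\triangle\{u'=0\})\le8Ls+\|u-u'\|_1/s.$$
Take $s=\epsilon/L$, so that an $L^1$ net of radius $O(\epsilon^2/L)$ suffices. The affine parts have such a net of log-size $O(n\log(1/\epsilon))$. For the normalized parts, use Theorem 5 with $\delta=\epsilon^2/L^2$. The total log-size is at most $\exp\big(C(L^2/\epsilon^2+\log n\cdot\log(1/\epsilon))\big)$.

Adding the two log-sizes proves the first bound of Theorem 3. When $\epsilon\ge(\log n)/\sqrt n$, the term $\log(1/\epsilon)/\epsilon^2$ is $O(\sqrt n/\epsilon)$. ∎

**4.5 Learning under Arbitrary Gaussian Distributions.** We prove the upper bound of Theorem 4. From $\mathrm{poly}(n/\epsilon)$ examples, the empirical mean and covariance give, with probability $0.99$, a Gaussian within total variation distance $\epsilon/8$ of the true marginal.

Convexity is preserved by affine maps and by intersection with the support of this Gaussian. So Theorem 3 gives an $\epsilon/8$-net of convex sets under the estimated Gaussian, of log-size $H=2^{O(\sqrt n/\epsilon)}$. It is an $\epsilon/4$-net under the true marginal.

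Draw $O(H/\epsilon^2)$ fresh examples. By Hoeffding's inequality and a union bound, with probability $0.99$ every member of the net has empirical error within $\epsilon/4$ of its true error. The member with least empirical error then has error at most $\mathsf{opt}+\epsilon$. ∎

The least empirical error also estimates $\mathsf{opt}$ to within $\epsilon/2$. Chen et al. [CFSS17] proved that two-sided sample-based testers of convexity need $2^{\Omega(\sqrt n)}$ examples for some constant accuracy. We obtain:

**Corollary 19.** *For $\epsilon$ as in Theorem 4, the Gaussian distance from an unknown set to $\mathrm{Conv}_n$ can be estimated to within $\epsilon$ from $2^{O(\sqrt n/\epsilon)}$ labeled examples. For every sufficiently small constant accuracy, two-sided sample-based testing of convexity has sample complexity $2^{\Theta(\sqrt n)}$.*

## 5 Lower Bounds for Learning Convex Sets

**Theorem 20.** *There is an $\epsilon_0>0$ such that, for all large $n$ and $1/\sqrt n\le\epsilon\le\epsilon_0$, there are $\exp(2^{\Omega(\sqrt n/\epsilon)})$ convex sets at pairwise distance at least $10\epsilon$.*

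*Proof.* Let $R^2=c_1\sqrt n/\epsilon$ for a small constant $c_1\le1/4$, and take $\epsilon_0=c_1$. Then $\sqrt n\le R^2\le n/4$. Let $m=\lceil1/\bar\Phi(R)\rceil\le e^{R^2}$, and draw independent Gaussian vectors $g_1,\dots,g_m$. Let $B_i$ be the set of points that violate the constraint $g_i\cdot x\le R\sqrt n$ and satisfy the other $m-1$.

The shell $\sqrt n(1-R^{-2})\le|x|\le\sqrt n$ has thickness $\epsilon/c_1\le1$, so its measure is at least $c\epsilon/c_1$. A fixed point of the shell violates each constraint independently with a probability $p$ between $\bar\Phi(R+2/R)\ge c\bar\Phi(R)$ and $\bar\Phi(R)$. So it violates exactly one with probability $mp(1-p)^{m-1}\ge c$. These constants do not depend on $c_1$. For small $c_1$ we therefore have $\mathbf E\sum_i\gamma(B_i)\ge100\epsilon$.

The probability that some $|g_i|$ exceeds $2\sqrt n$ is at most $me^{-n/2}\le\epsilon$. Hence we can fix the $g_i$ so that
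$$\sum_i\gamma(B_i)\ge99\epsilon\qquad\text{and}\qquad\gamma(B_i)\le\kappa:=e^{-R^2/8}\ \text{ for all }i.$$
Form $J\ge40\epsilon/\kappa$ disjoint groups of indices such that the sets $B_i$ in each group have total measure between $\kappa$ and $2\kappa$.

Each subset of the groups defines a convex set, namely the intersection of its constraints. Two subsets that differ in $J/4$ groups give sets at distance at least $J\kappa/4\ge10\epsilon$. The Gilbert–Varshamov bound supplies $e^{\Omega(J)}$ subsets that differ pairwise in this many groups. Finally, $J=2^{\Omega(\sqrt n/\epsilon)}$. ∎

This proves the lower bound of Theorem 3. For Theorem 4 we use the counting argument of Benedek and Itai [BI88]. Fix the learner's random bits and the locations of its random examples. If it sees $q$ labels, it has at most $2^q$ possible outputs, and each is within $\epsilon$ of at most one set from Theorem 20. To succeed with probability $9/10$ on a random one of these sets, it needs $q=2^{\Omega(\sqrt n/\epsilon)}$.

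## A Proof of Lemma 12

We use two results on continuous processes that start at $0$ [RY99, Chapter IV].

- The Burkholder–Davis–Gundy inequality says that $\mathbf E|Y_T|^4$ and $\mathbf E[Y]_T^2$ are comparable, for a martingale $Y$ and a bounded stopping time $T$. For Euclidean-valued martingales the constants do not depend on the dimension.
- Lenglart's inequality concerns adapted processes $P\ge0$ and $A$, with $A$ increasing. If $\mathbf EP_T\le\mathbf EA_T$ for all stopping times $T\le D$, then $\mathbf E\sqrt{P_D}\le3\,\mathbf E\sqrt{A_D}$.

By monotone convergence we may assume that the matrix is finite. By stopping, we may assume that all the processes are bounded.

Let $X_t$ be the matrix at time $t$. Let $X_y$ be its $y$-th row, with quadratic variation $R_y=\sum_{y'}[X_{yy'}]$. Define the columns $X^{y'}$ and their variations $R^{y'}$ in the same way. Direct differentiation gives
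$$\frac{\partial^2}{\partial X_{yy'}^2}\mathrm{Tr}\big((XX^{\mathsf T})^2\big)=4\big(|X_y|^2+|X^{y'}|^2+X_{yy'}^2\big)\le6\big(|X_y|^2+|X^{y'}|^2\big).$$
Distinct entries have zero covariation, so Itô's formula yields
$$\mathbf E\|X_T\|_{S_4}^4\le3\sum_y\mathbf E\int_0^T|X_y|^2\,dR_y+3\sum_{y'}\mathbf E\int_0^T|X^{y'}|^2\,dR^{y'}.$$

Since $|X_y|^2$ is a submartingale, the $y$-th expectation is at most $\mathbf E[|X_y(T)|^2R_y(T)]$. By Cauchy–Schwarz and Burkholder–Davis–Gundy, this is at most $C\,\mathbf ER_y(T)^2$. Using $p_y\le1/M$ and Cauchy–Schwarz again,
$$R_y(T)^2\le p_y^2\Big(\sum_{y'}p_{y'}[\mu(y,y')]_T\Big)^2\le\frac{m'}M\sum_{y'}p_yp_{y'}[\mu(y,y')]_T^2.$$
The columns satisfy the same bound with $m$ in place of $m'$.

Let $\|\cdot\|_*$ be the $L^4$ norm for the weights $p_yp_{y'}$. Applying Burkholder–Davis–Gundy to each $\mu(y,y')$ gives
$$\mathbf E\|X_T\|_{S_4}^4\le C\,\frac{m+m'}M\,\mathbf E\sup_{t\le T}\|\mu_t-\mu_0\|_*^4.$$
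This holds for every stopping time $T\le D$. Lenglart's inequality, followed by Doob's inequality for the submartingale $\|\mu_t-\mu_0\|_*$, now gives
$$\mathbf E\|X_D\|_{S_4}^2\le C\Big(\frac{m+m'}M\Big)^{1/2}\mathbf E\sup_{t\le D}\|\mu_t-\mu_0\|_*^2\le C\Big(\frac{m+m'}M\Big)^{1/2}\mathbf E\|F\|_*^2.\qquad∎$$
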